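\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\WMin}{\operatorname{WMin}}
\newcommand{\GMin}{\operatorname{GMin}}
\newcommand{\SMin}{\operatorname{SMin}}
\newcommand{\He}{\operatorname{He-PMin}}
\newcommand{\NI}{\operatorname{NI-PMin}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{center}
\textbf{THE DICHOTOMY FOR PROPER EFFICIENCY\\ IN TOPOLOGICAL VECTOR SPACES}

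\bigskip
Research Report\\
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\small\textbf{Abstract:}
Weidner proved that, for a closed subset of $\R^\ell$ with the componentwise order, the properly efficient points of Geoffrion and those of Nehse and Iwanow are the same as soon as one point of the first kind exists. We prove this dichotomy for Henig's generalization of Geoffrion's notion in every real topological vector space, for every domination set and every feasible point set. The points in question are exactly the minimizers of upper semicontinuous, quasiconvex, strictly monotone functionals. For closed convex cones in separable normed spaces and in reflexive spaces, they are also the unique minimizers of continuous, strictly convex, monotone functionals. The other natural generalization of Geoffrion's notion, super efficiency, behaves differently. For a closed convex cone in a Banach space, it satisfies the dichotomy on all sets if and only if the cone has a compact base, and on all convex sets if and only if the cone has a weakly compact base.}

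\bigskip
\noindent{\small\textbf{Keywords:} Vector optimization; proper efficiency; super efficiency; scalarization}

\bigskip
\noindent{\small\textbf{Mathematics Subject Classification (2020):} 90C29, 46N10, 46B40}

\section{Introduction}

Let $Y$ be a real topological vector space, and let $J$ map a set $S$ into $Y$. We study the problem
\[\tag{VOP} D\mbox{--}\min_{x\in S}J(x) \]
with a domination set $D\subseteq Y$ and the feasible point set $F:=J(S)$. Its efficient and weakly efficient points form the sets
\[
\Min(F,D):=\{y^0\in F\mid F\cap(y^0-D)\subseteq\{y^0\}\}
\]
and $\WMin(F,D):=\Min(F,\inte D)$. Proper efficiency asks that a point remain efficient when $D$ is enlarged. Henig \cite{Hen82} enlarges $D$ to a convex cone, whereas Nehse and Iwanow admit convex sets that are not cones. We denote the resulting point sets by $\He(F,D)$ and $\NI(F,D)$. For $Y=\R^\ell$ and $D=\R^\ell_+$, the first one is Geoffrion's set $\GMin(F)$ of points with bounded trade-offs (\cite{Geo}, \cite{Ben}, \cite{Hen82}).

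Weidner \cite[Theorems 3--5]{Wei} compared the two notions in this finite-dimensional case. Her condition (Sp-ex) requires $F\cap(u-\inte T)=\emptyset$ for some $u$ and some polyhedral cone $T$ with $\R^\ell_+\setminus\{0\}\subseteq\inte T$. Under this condition she proved $\GMin(F)=\NI(F,\R^\ell_+)$ and described this set by convex and by strictly convex functionals. For closed $F$ she deduced the dichotomy
\begin{equation}\label{e-wei}
\GMin(F)=\emptyset\quad\mbox{or}\quad\GMin(F)=\NI(F,\R^\ell_+).
\end{equation}
Closedness can be dropped by means of \cite[Proposition 12]{Wei}. The restriction to $\R^\ell_+$ is essential to her proof, which works with coordinates, polyhedral cones and bounded sections of $F$. Later work includes criteria for proper efficiency of minimizers in $\R^\ell$ \cite{ZS} and sublinear scalarizations in normed spaces under a separation property of cones \cite{GMP}. We know of no version of \eqref{e-wei} for other domination sets.

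Section \ref{s-pre} fixes the notation. In Section \ref{s-henig} we prove
\[
\He(F,D)=\emptyset\quad\mbox{or}\quad\He(F,D)=\NI(F,D)
\]
for all $Y$, all $F$ and all $D\not\subseteq\{0\}$ (Theorem \ref{t-main}). There we also extend the description by functionals, both to quasiconvex ones and, without (Sp-ex), to strictly convex ones. Section \ref{s-trade} deals with bounded trade-offs, which in infinite dimensions are no longer equivalent to Henig's notion. Theorem \ref{t-super} determines all closed convex cones in Banach spaces for which \eqref{e-wei} holds in that sense.

\section{Preliminaries}\label{s-pre}

We use the notation of \cite{Wei}; in particular, $\R_>:=(0,+\infty)$, and cones contain $0$. Throughout, $F,D\subseteq Y$ and $D\setminus\{0\}\neq\emptyset$. The convex cone generated by $D$ is denoted by $P$, so $P=D$ if $D$ is a convex cone. $Y^*$ is the topological dual, and
\[ D^\#:=\{f\in Y^*\mid f(d)>0\ \ \forall d\in D\setminus\{0\}\}. \]
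A convex cone $D$ has a bounded, weakly compact or compact base iff the set $B_f:=\{d\in D\mid f(d)=1\}$ has the respective property for some $f\in D^\#$. For a convex cone $D$ in a normed space, we put
\[ \delta(y):=\dist(y,-D). \]
This functional is continuous and sublinear, and $\delta(y-d)\le\delta(y)$ for $d\in D$.

\begin{definition}
Let $A\subseteq Y$. A functional $\varphi:Y\to\R$ is
\begin{itemize}
\item[\rm(a)] $A$-monotone iff $\varphi(y-a)\le\varphi(y)$ for all $y\in Y$, $a\in A$,
\item[\rm(b)] strictly $A$-monotone iff $\varphi(y-a)<\varphi(y)$ for all $y\in Y$, $a\in A\setminus\{0\}$,
\item[\rm(c)] quasiconvex iff all its sublevel sets are convex.
\end{itemize}
\end{definition}

\begin{definition}\label{d-proper}
\begin{itemize}
\item[]
\item[\rm(a)] $y^0\in\He(F,D)$ iff $y^0\in\Min(F,H)$ for a convex cone $H\neq Y$ with $D\setminus\{0\}\subseteq\inte H$.
\item[\rm(b)] $y^0\in\NI(F,D)$ iff $y^0\in\WMin(F,H)$ for a closed convex set $H$ with $0\in\bd H$ and $H+(D\setminus\{0\})\subseteq\inte H$.
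\end{itemize}
\end{definition}

These are the definitions of \cite{Wei}, where the original sources are listed. We have made $H\neq Y$ explicit, which matters only for singletons $F$. The notion in (a) is also called Henig global proper efficiency.

We will work with the families
\begin{align*}
\cU&:=\{U\subseteq Y\mid U\mbox{ open and convex},\ 0\notin U,\ \R_>(D\setminus\{0\})\subseteq U\},\\
\cC&:=\{C\in\cU\mid \R_>C=C\}.
\end{align*}
Recall that each convex set $A$ satisfies
\begin{equation}\label{e-seg}
\lambda\inte A+(1-\lambda)\cl A\subseteq\inte A\qquad\forall\lambda\in(0,1].
\end{equation}

\begin{lemma}\label{l-basic}
\begin{itemize}
\item[]
\item[\rm(a)] Each $U\in\cU$ satisfies $0\in\bd U$, $(0,1]U\subseteq U$, $U+P=U$ and $P\setminus\{0\}\subseteq U$.
\item[\rm(b)] For each $U\in\cU$, some $f\in Y^*$ is positive on $U$. Then $f\in D^\#$ and $\{f>0\}\in\cC$.
\item[\rm(c)] A point $y^0\in F$ belongs to $\He(F,D)$ if and only if $F\cap(y^0-C)=\emptyset$ for some $C\in\cC$.
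\end{itemize}
\end{lemma}

\begin{proof}
(a) Clearly $0\in\cl U\setminus U$, and \eqref{e-seg} gives $(0,1]U\subseteq U$. Let $x\in U$, $d\in D\setminus\{0\}$ and $t>0$. For $\lambda<1$ close to $1$ we have $x/\lambda\in U$, hence
\[ x+td=\lambda\,\frac x\lambda+(1-\lambda)\,\frac{td}{1-\lambda}\in U. \]
Each element of $P\setminus\{0\}$ is a finite sum of such vectors $td$, which yields the other two assertions.

(b) Separate the open convex set $U$ from $0$.

(c) Given $H$, take $C:=\inte H$; here $0\notin C$ since $H\neq Y$. Given $C$, take $H:=C\cup\{0\}$.
\end{proof}

\section{Proper Efficiency according to Henig and to Nehse and Iwanow}\label{s-henig}

The following construction replaces the coordinate estimates of \cite{Wei}. It produces a cone each of whose rays starts in a given convex set and continues in a translate of a given cone. The point of transition may depend on the ray, so no compactness is needed.

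\begin{lemma}\label{l-glue}
Assume $U\in\cU$, $C\in\cC$ and $v\in Y$. Then
\[ C':=\R_>\bigl(U\cap C\cap(v+C)\bigr) \]
belongs to $\cC$, and $C'\subseteq U\cup(v+C)$.
\end{lemma}

\begin{proof}
The set $W:=U\cap C\cap(v+C)$ is open and convex and does not contain $0$. The same then holds for $C'=\R_>W$. Let $d\in D\setminus\{0\}$. Since $C$ is open, $d-v/t\in C$ for large $t>0$. For such $t$ we get $td\in v+C$ and thus $td\in W$. Hence $C'\in\cC$.

Now let $w\in W$ and $t>0$. If $t\le1$, then $tw\in U$ by Lemma \ref{l-basic}(a). If $t>1$, then $tw=w+(t-1)w\in v+C+C\subseteq v+C$.
\end{proof}

Next we attach a functional to each $U\in\cU$. The Gerstewitz functionals used in \cite{GW} and \cite{Wei} need not be finite-valued in our setting. We average a Minkowski functional over dilations instead.

\begin{lemma}\label{l-func}
For each $U\in\cU$, there is a continuous, convex, strictly $P$-monotone functional $\psi:Y\to\R$ with $\psi(0)=0$ and $\psi(y)\ge0$ for all $y\notin-U$.
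\end{lemma}

\begin{proof}
Fix $k\in U$, and let $p$ be the Minkowski functional of $U-k$. It is continuous and sublinear, and $U-k=\{p<1\}$. It vanishes on $P$, since $P\subseteq U-k$. Therefore
\[ g(y):=p(-y-k)-1 \]
is convex and $P$-monotone, $\{g<0\}=-U$, and
\begin{equation}\label{e-lip}
|g(y)-g(z)|\le p(y-z)+p(z-y)\qquad\forall y,z\in Y.
\end{equation}
From $0\in\bd U$ we get $g(0)=0$. Define
\[ \psi(y):=\frac12\int_0^2g(sy)\,ds. \]
Then $\psi$ is convex and $\psi(0)=0$. It inherits the estimate \eqref{e-lip}, so it is continuous. Jensen's inequality for $s\mapsto g(sy)$ gives $\psi(y)\ge g(y)$. Hence $\psi\ge0$ outside $-U$.

Let $y\in Y$ and $d\in P\setminus\{0\}$. We have $g(sy-sd)\le g(sy)$ for all $s\ge0$. For $s\in(0,1]$, convexity gives
\[ g(sy-sd)-g(sy)\le s\,\bigl(g(sy-d)-g(sy)\bigr). \]
As $s\to0$, the bracket tends to $g(-d)$, which is negative since $d\in U$. So the left-hand side is negative for all small $s>0$, and $\psi(y-d)<\psi(y)$.
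\end{proof}

\begin{theorem}\label{t-NI}
For $y^0\in F$, the following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $y^0\in\NI(F,D)$.
\item[\rm(b)] $y^0$ minimizes on $F$ a continuous, convex, strictly $D$-monotone functional $\varphi:Y\to\R$.
\item[\rm(c)] $y^0$ minimizes on $F$ an upper semicontinuous, quasiconvex, strictly $P$-monotone functional $\varphi:Y\to\R$.
\item[\rm(d)] $F\cap(y^0-U)=\emptyset$ for some $U\in\cU$.
\item[\rm(e)] $y^0\in\He((F+P)\cap V,D)$ for some open convex set $V$ containing $y^0$.
\end{itemize}
\end{theorem}

\begin{proof}
After a translation, $y^0=0$.

(a)$\Rightarrow$(d): Take $H$ from Definition \ref{d-proper}(b) and put $U:=\inte H$. Then $0\notin U$ and $F\cap(-U)=\emptyset$. For $d\in D\setminus\{0\}$, induction gives $nd\in U$ for all integers $n\ge1$. Since $0\in H$, \eqref{e-seg} yields $\R_>d\subseteq U$. Thus $U\in\cU$.

(d) implies (b) and (c) by Lemma \ref{l-func}.

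(c)$\Rightarrow$(d): Take $U:=\{x\mid\varphi(-x)<\varphi(0)\}$.

(b)$\Rightarrow$(a): Put $H:=\{x\mid\varphi(-x)\le\varphi(0)\}$ and $U:=\{x\mid\varphi(-x)<\varphi(0)\}$. Then $H$ is closed and convex, and $H+(D\setminus\{0\})\subseteq U\subseteq\inte H$. Fix $d\in D\setminus\{0\}\subseteq U$. Each $x\in\inte H$ is a convex combination, with positive weights, of $d$ and a point $x+\varepsilon(x-d)\in H$. Hence $x\in U$. So $\inte H=U$, which gives $0\in\bd H$ and $0\in\WMin(F,H)$.

(d)$\Rightarrow$(e): Choose $f\in Y^*$ positive on $U$ and $v$ with $f(v)=1$. Put $C:=\{f>0\}$ and $V:=\{f>-1\}$. The set $F+P$ misses $-U$ because $U+P=U$, and $V$ misses $-(v+C)$. So $(F+P)\cap V$ misses $-C'$, where $C'$ is given by Lemma \ref{l-glue}. Apply Lemma \ref{l-basic}(c).

(e)$\Rightarrow$(d): Choose $C\in\cC$ with $(F+P)\cap V\cap(-C)=\emptyset$, and put
\[ U:=(C\cap(-V))+P. \]
This set is open and convex. It lies in $C$, so $0\notin U$. For $d\in D\setminus\{0\}$ we have $td\in C\cap(-V)$ for all small $t>0$, hence $\R_>d\subseteq U$. If $y=-(c+d)\in F$ with $c\in C\cap(-V)$ and $d\in P$, then $y+d\in(F+P)\cap V\cap(-C)$, which is impossible.
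\end{proof}

\begin{remark}
As reported in \cite{Wei}, the equivalence of (a) and (b) is due to Iwanow and Nehse for $\R^\ell_+$, and to Gerth and Weidner \cite[Corollary 3.2]{GW} when $Y=D+\R k$ for some $k\ne0$ with $\R_>k\subseteq D$. The equivalence of (a) and (d) is due to Z\u{a}linescu \cite[Theorem 6]{Zal} for closed convex cones with nonempty interior in $\R^\ell$. Statement (e) is modelled on Henig's local proper efficiency \cite{Hen82}. For the finite-dimensional relation between value functions and proper efficiency, see also \cite{Hen90}.
\end{remark}

We now consider the condition
\[\tag{Ex} F\cap(u-C)=\emptyset\quad\mbox{for some }u\in Y\mbox{ and some }C\in\cC. \]
For $D=\R^\ell_+$ and $F\ne\emptyset$, it is equivalent to (Sp-ex) by \cite[Proposition 12(a)]{Wei}.

\begin{theorem}\label{t-main}
Let $Y$ be any real topological vector space, and let $F,D\subseteq Y$ be any sets with $D\setminus\{0\}\neq\emptyset$.
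\begin{itemize}
\item[\rm(a)] If {\rm(Ex)} holds, then $\He(F,D)=\NI(F,D)$. Thus each statement of Theorem \ref{t-NI} characterizes the points of $\He(F,D)$.
\item[\rm(b)] If {\rm(Ex)} fails, then $\He(F,D)=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{l-basic}(c) gives (b). Together with $\cC\subseteq\cU$ and Theorem \ref{t-NI}, it also gives $\He(F,D)\subseteq\NI(F,D)$.

Let $u$ and $C$ be as in (Ex), and let $y^0\in\NI(F,D)$. By Theorem \ref{t-NI}, $F\cap(y^0-U)=\emptyset$ for some $U\in\cU$. Lemma \ref{l-glue} with $v:=y^0-u$ provides $C'\in\cC$ such that
\[ y^0-C'\subseteq(y^0-U)\cup(u-C). \]
The right-hand side misses $F$. Hence $y^0\in\He(F,D)$.
\end{proof}

For $D=\R^\ell_+$, this contains Theorems 4 and 5 of \cite{Wei} and replaces the convex functionals of \cite[Theorem 3(c)]{Wei} by quasiconvex ones. Case (b) can occur with $\NI(F,D)\neq\emptyset$; see \cite[Example 3]{Wei}. It cannot do so for bounded sets:

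\begin{corollary}
If $F$ is bounded, then $\He(F,D)=\NI(F,D)$.
\end{corollary}

\begin{proof}
We may assume $\NI(F,D)\neq\emptyset$. Theorem \ref{t-NI} and Lemma \ref{l-basic}(b) give some $f\in D^\#$. It is bounded below on $F$, so (Ex) holds with $C=\{f>0\}$.
\end{proof}

Neither quasiconvexity nor semicontinuity can be omitted from Theorem \ref{t-NI}(c).

\begin{example}
Let $D=\R^2_+$ and $F=\{(t,t^2)^T\mid-1\le t\le0\}$. Then $0\notin\GMin(F)=\NI(F,D)$. However, $0$ minimizes on $F$ the continuous, strictly $D$-monotone functional $y_1^3+y_2$. With $f(y):=y_1+y_2$, it also minimizes
\[
\varphi(y):=\begin{cases}
f(y)&\mbox{if }y\in-D,\\
\delta(y)/(\delta(y)-f(y))&\mbox{if }y\notin-D,\ f(y)<0,\\
1+f(y)&\mbox{otherwise.}
\end{cases}
\]
The three branches take values in $(-\infty,0]$, $(0,1)$ and $[1,+\infty)$. Subtracting an element of $D\setminus\{0\}$ decreases $f$ and does not increase $\delta$, so $\varphi$ is strictly $D$-monotone. The set $\{\varphi\le t\}$ equals $(-D)\cap\{f\le t\}$ for $t\le0$, $\{(1-t)\delta+tf\le0\}$ for $0<t<1$, and $\{f\le t-1\}$ for $t\ge1$. So $\varphi$ is quasiconvex.
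\end{example}

Both properties can, however, be replaced by a first-order estimate at the minimizer alone.

\begin{corollary}\label{c-first}
Let $Y$ be normed, and let $y^0$ minimize on $F$ a $P$-monotone functional $\varphi:Y\to\R$. Assume
\[ \varphi(y^0+h)\le\varphi(y^0)+p(h)+o(\|h\|)\qquad(h\to0), \]
where $p:Y\to\R$ is continuous and convex, $p(0)=0$, and $p(-d)<0$ for all $d\in D\setminus\{0\}$. Then $y^0\in\NI(F,D)$. Under {\rm(Ex)}, $y^0\in\He(F,D)$.
\end{corollary}

\begin{proof}
Choose $r_1>r_2>\dots$ tending to $0$ such that the remainder is at most $2^{-n}\|h\|$ for $\|h\|\le r_n$. The function
\[ \omega(t):=\sum_{n\ge1}2^{-n}\max\{0,2t-r_{n+1}\}\qquad(t\ge0) \]
is continuous, convex and nondecreasing, and $\omega(t)/t\to0$ as $t\to0$. For $r_{n+1}<t\le r_n$ we have $\omega(t)\ge2^{-n}t$. Hence $\varphi(y^0-x)<\varphi(y^0)$ on the open convex set
\[ W:=\{x\mid\|x\|<r_1,\ p(-x)+\omega(\|x\|)<0\}. \]
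By monotonicity, the same inequality holds on $U:=W+P$. So $0\notin U$ and $F\cap(y^0-U)=\emptyset$. For $d\in D\setminus\{0\}$ and $t\in(0,1]$ we have $p(-td)\le tp(-d)$, so $td\in W$ for all small $t>0$. Thus $U\in\cU$, and Theorems \ref{t-NI} and \ref{t-main} apply.
\end{proof}

The estimate holds, for instance, if $\varphi$ has a Fr\'echet derivative at $y^0$ that lies in $D^\#$. For $\R^\ell_+$ and locally Lipschitz functions with positive generalized gradients, a result of this type is contained in \cite[Lemma 4.2]{ZS}.

We turn to strictly convex functionals. Soland \cite{Sol} showed that each point of $\GMin(F)$ is the unique minimizer of a strictly convex, strictly monotone functional, and Weidner \cite[Theorem 3(c)]{Wei} proved the converse under (Sp-ex). The next theorem identifies these minimizers whether or not (Ex) holds. Its assumption $D^\#\neq\emptyset$ only excludes the case in which $\NI(F,D)$ is empty for all $F$.

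\begin{theorem}\label{t-strict}
Let $D$ be a closed convex cone in a normed space $Y$ with $D^\#\neq\emptyset$. The following statements are equivalent:
\begin{itemize}
\item[\rm(a)] There is a continuous, strictly convex, $D$-monotone functional $\theta:Y\to\R$.
\item[\rm(b)] For each $F\subseteq Y$, $\NI(F,D)$ is the set of points that are the unique minimizer on $F$ of some continuous, strictly convex, strictly $D$-monotone functional $\varphi:Y\to\R$.
\end{itemize}
\end{theorem}

\begin{proof}
(b) implies (a), since $0\in\NI(\{0\},D)$ by Theorem \ref{t-NI}.

Assume (a), with $\theta(0)=0$. The minimizers in (b) belong to $\NI(F,D)$ by Theorem \ref{t-NI}. Conversely, let $y^0\in\NI(F,D)$, say $y^0=0$. Theorem \ref{t-NI} gives a continuous, convex, strictly $D$-monotone $\psi$ with $\psi(0)=0$ and $\psi\ge0$ on $F$. Put
\[
\alpha_n:=\max\{\theta,n\psi\},\quad\beta_n:=\max\{\theta+n\delta,0\},\quad
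\varphi:=\psi+\sum_{n\ge1}2^{-n}(\alpha_n+\beta_n).
\]
All $\alpha_n$ and $\beta_n$ are continuous, convex and $D$-monotone. They vanish at $0$ and are nonnegative on $F$. Since $|\alpha_n|+|\beta_n|\le2|\theta|+n(|\psi|+\delta)$, the series converges locally uniformly. So $\varphi$ is continuous, convex and strictly $D$-monotone, and $\varphi(0)=0$.

Each $z\neq0$ falls under one of two cases.
\begin{itemize}
\item[(i)] If $z\in-D$, then $\psi(z)<0$. For large $n$, $\alpha_n=\theta$ on a ball around $z$.
\item[(ii)] If $z\notin-D$, then $\delta(z)>0$. For large $n$, $\beta_n=\theta+n\delta>0$ on a ball around $z$.
\end{itemize}
Points $z\in F\setminus\{0\}$ satisfy $\psi(z)\ge0$ and thus fall under (ii). So $\varphi(z)>0$ for these points.

Suppose that $\varphi$ is not strictly convex. Then it is affine on a nondegenerate segment $I$. So is each $\alpha_n$ and each $\beta_n$, because every summand and the sum of the remaining ones are convex. Take $z\in I\setminus\{0\}$. By (i) or (ii), one of these functionals is strictly convex on a ball around $z$, a contradiction.
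\end{proof}

\begin{proposition}\label{p-strict}
In the setting of Theorem \ref{t-strict}, both statements hold in each of the following cases:
\begin{itemize}
\item[\rm(a)] $Y$ is separable.
\item[\rm(b)] $Y$ is a reflexive Banach space.
\item[\rm(c)] $D$ has a bounded base, and $Y$ has an equivalent strictly convex norm.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $y\ne0$. Since $D^\#\ne\emptyset$, $y$ or $-y$ lies outside $D$. By separation, some $f\in Y^*$ of norm $1$ is nonnegative on $D$ and has $f(y)\neq0$. As $Y\setminus\{0\}$ is a Lindel\"of space, a sequence $(f_n)$ of such functionals separates points. Take $\theta:=\sum_n2^{-n}\exp\circ f_n$.

(b) Each reflexive space has an equivalent strictly convex norm \cite{Lin}, and we use such a norm. Fix $f\in D^\#$ and put
\[ \theta_n(y):=\min\{\|z\|^2+nf(z)\mid z\in y+D\}. \]
The minimum is attained by reflexivity. Each $\theta_n$ is convex and $D$-monotone, and $nf(y)\le\theta_n(y)\le\|y\|^2+nf(y)$. Hence $\theta:=\sum_{n\ge1}2^{-n}\theta_n$ is convex, $D$-monotone and bounded on bounded sets. In particular, it is continuous.

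Suppose that $\theta$ is affine on the segment from $x$ to $y$. Then so is each $\theta_n$. Let $x+d_n$ and $y+e_n$ be the minimizers defining $\theta_n(x)$ and $\theta_n(y)$. Their midpoint is feasible for $\theta_n((x+y)/2)$, so strict convexity of $\|\cdot\|^2$ forces $x+d_n=y+e_n$. Comparison with $z=x$ gives
\[ \|x+d_n\|^2+nf(d_n)\le\|x\|^2. \]
Thus $(d_n)$ is bounded, and its weak cluster points lie in $D\cap\ker f=\{0\}$. So $d_n\to0$ weakly, and likewise $e_n\to0$ weakly. Hence $x=y$.

(c) Use the strictly convex norm. A multiple $f$ of the functional defining the bounded base satisfies $f(d)\ge\|d\|$ on $D$. The function $(1+\|y\|^2)^{1/2}$ is strictly convex and $1$-Lipschitz. Take $\theta(y):=f(y)+(1+\|y\|^2)^{1/2}$.
\end{proof}

\begin{remark}
The assumption on the norm in (c) is necessary. If $\theta$ is continuous and strictly convex with $\theta(0)=0$, then $\{y\mid\theta(y)+\theta(-y)+\|y\|\le1\}$ is the unit ball of an equivalent strictly convex norm.
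\end{remark}

\section{Proper Efficiency with Bounded Trade-offs}\label{s-trade}

In this section, $Y$ is a Banach space and $D\neq\{0\}$ is a closed convex cone.

\begin{definition}
$\SMin(F,D)$ is the set of all $y^0\in F$ for which there is some $M\in\R_>$ with
\[ \|y-y^0\|\le M\,\delta(y-y^0)\qquad\forall y\in F. \]
\end{definition}

Since $\delta$ is continuous and positively homogeneous, this is a restatement of the super efficiency of Borwein and Zhuang \cite{BZ}. For the componentwise order and the supremum norm, $\delta(y-y^0)$ is the largest loss $\sup_j(y_j-y_j^0)^+$. The inequality then bounds each gain by a fixed multiple of that loss, as in Geoffrion's definition. In particular, $\SMin(F,\R^\ell_+)=\GMin(F)$. So \eqref{e-wei} has a second possible generalization:
\begin{equation}\label{e-super}
\SMin(F,D)=\emptyset\quad\mbox{or}\quad\SMin(F,D)=\NI(F,D).
\end{equation}

To decide when it holds, we use two classical theorems.
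\begin{itemize}
\item James \cite{Jam}: a closed bounded convex set in a Banach space is weakly compact if each continuous linear functional attains its infimum on it.
\item Amir and Lindenstrauss \cite{AL}: if a Banach space is the closed linear span of a weakly compact set, then its dual unit ball is weak$^*$ sequentially compact.
\end{itemize}

\begin{lemma}\label{l-nonatt}
Let $B\subseteq Y$ be weakly compact, but not compact. Then there is a continuous sublinear $p:Y\to\R$ with $p(b)<1$ for all $b\in B$ and $\sup_Bp=1$.
\end{lemma}

\begin{proof}
$B$ is bounded, but not totally bounded. So there is $\eta>0$ such that, for each finite-dimensional subspace $E$, some $b\in B$ has $\dist(b,E)\ge\eta$. Let $Z$ be the closed linear span of $B$. By induction and the Hahn--Banach theorem, we find $b_n\in B$ and $f_n\in Z^*$ with
\[ \|f_n\|=1,\qquad f_n(b_n)\ge\eta,\qquad f_n(b_m)=0\ \mbox{ for }m<n. \]
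These relations persist for subsequences, so we may assume that $(f_n)$ is weak$^*$ convergent. Extend $f_n-f_{n+1}$ to $h_n\in Y^*$ with $\|h_n\|\le2$. Then $h_n\to0$ pointwise on $B$, and $\sigma_n:=\sup_Bh_n\ge h_n(b_n)\ge\eta$. Put
\[ p(y):=\sup_{n\ge1}\ \frac n{n+1}\,\frac{h_n(y)}{\sigma_n}. \]
This functional is sublinear and $(2/\eta)$-Lipschitz, and $\sup_Bp=1$. For fixed $b\in B$, the terms under the supremum are less than $1$ and tend to $0$. Hence $p(b)<1$.
\end{proof}

\begin{lemma}\label{l-thin}
Assume that $D^\#\neq\emptyset$ and that $D$ has no compact base. Then there are $C\in\cC$ and $x_n\in Y\setminus C$ with $\|x_n\|\to1$ and $\dist(x_n,D)\to0$. If $D$ has no weakly compact base, $C$ can be chosen as an open half-space.
\end{lemma}

\begin{proof}
Fix $f\in D^\#$. The set $B:=B_f$ is closed and convex, but not compact, and $\|b\|\ge1/\|f\|$ on $B$. We define a continuous superlinear functional $q$ as follows.
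\begin{itemize}
\item[(i)] If $B$ is unbounded, put $q:=f$.
\item[(ii)] If $B$ is bounded, but not weakly compact, then some $g\in Y^*$ does not attain its infimum $m$ on $B$. Put $q:=g-mf$.
\item[(iii)] If $B$ is weakly compact, put $q:=f-p$ with $p$ from Lemma \ref{l-nonatt}.
\end{itemize}
In each case, $q>0$ on $B$ and $\inf_{b\in B}q(b)/\|b\|=0$. So $C:=\{q>0\}$ belongs to $\cC$, and there are unit vectors $d_n\in D$ with $q(d_n)\to0$. Choose $k\in D$ with $q(k)=1$, and put $x_n:=d_n-q(d_n)k$. Superlinearity gives $q(d_n)\ge q(x_n)+q(d_n)$, so $x_n\notin C$. Moreover, $\|x_n-d_n\|\to0$. In cases (i) and (ii), $q$ is linear.
\end{proof}

\begin{theorem}\label{t-super}
\begin{itemize}
\item[]
\item[\rm(a)] The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $D$ has a compact base.
\item[\rm(ii)] \eqref{e-super} holds for each set $F\subseteq Y$.
\item[\rm(iii)] \eqref{e-super} holds for each compact set $F\subseteq Y$.
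\end{itemize}
\item[\rm(b)] The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $D$ has a weakly compact base.
\item[\rm(ii)] \eqref{e-super} holds for each convex set $F\subseteq Y$.
\item[\rm(iii)] \eqref{e-super} holds for each compact convex set $F\subseteq Y$.
\end{itemize}
\end{itemize}
In either part, {\rm(i)} implies $\SMin(F,D)=\NI(F,D)$ for all sets $F$ in {\rm(ii)} that satisfy {\rm(Ex)}.
\end{theorem}

\begin{proof}
We treat both parts together. (ii)$\Rightarrow$(iii) is trivial.

Assume (i), and let $B_f$ be the base in question. By Theorem \ref{t-main}, both (ii) and the last assertion follow once we show $\SMin(F,D)=\He(F,D)$.

Let $y^0\in\SMin(F,D)$ with constant $M$. The set
\[ \{x\mid M\|f\|\dist(x,D)<f(x)\} \]
belongs to $\cC$. Its elements satisfy $M\delta(-x)<\|x\|$, so it misses $y^0-F$. Hence $y^0\in\He(F,D)$.

Conversely, let $y^0\in F$ and $C\in\cC$ with $(y^0-F)\cap C=\emptyset$. We claim that, for some $\varepsilon>0$,
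\begin{equation}\label{e-eps}
\|x-d\|\ge\varepsilon\|d\|\qquad\forall x\in y^0-F,\ d\in D.
\end{equation}
In (a), the unit vectors of $D$ form a compact subset of the open set $C$, and we take its distance from $Y\setminus C$ as $\varepsilon$. In (b), the convex set $y^0-F$ contains $0$ and can be separated from $C$. This gives $g\in Y^*$ with $\|g\|=1$, $g>0$ on $C$ and $g\le0$ on $y^0-F$. Since $g$ attains a positive minimum on the bounded set $B_f$, there is $\varepsilon>0$ with $g(d)\ge\varepsilon\|d\|$ on $D$. Then $\|x-d\|\ge g(d-x)\ge\varepsilon\|d\|$.

By \eqref{e-eps}, $\|x\|\le(1+1/\varepsilon)\|x-d\|$ for $x\in y^0-F$ and $d\in D$. Taking the infimum over $d$ gives $y^0\in\SMin(F,D)$.

Now assume (iii). Since $\SMin(\{0\},D)=\{0\}$, we have $\NI(\{0\},D)\neq\emptyset$. Hence $D^\#\neq\emptyset$ by Theorem \ref{t-NI} and Lemma \ref{l-basic}(b). Suppose that (i) fails. Take $C$ and $x_n$ from Lemma \ref{l-thin}, and $f\in Y^*$ positive on $C$; in (b) we arrange $C=\{f>0\}$.

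As $B_f$ is not a singleton, there is $w\neq0$ with $f(w)=0$. Then $w\notin D$, so $\rho:=\delta(-w)>0$. Choose $t_n>0$ with $t_n\to0$ and $\|t_nx_n\|\le\rho/2$. Put $K:=\{0\}\cup\{-t_nx_n\mid n\ge1\}$ and
\[
F:=\{w\}\cup K\ \mbox{ in (a)},\qquad F:=\conv(\{w\}\cup\cl\conv K)\ \mbox{ in (b)}.
\]
Both sets are compact, since closed convex hulls of compact sets in a Banach space are compact. Both miss $-C$; in (b) this holds because $f\ge0$ on $F$. Thus $0\in\NI(F,D)$. On the other hand, $0\notin\SMin(F,D)$, since
\[ \frac{\delta(-t_nx_n)}{\|t_nx_n\|}=\frac{\dist(x_n,D)}{\|x_n\|}\to0. \]
Finally, each $y\in F$ has the form $y=w+\lambda(z-w)$ with $\lambda\in[0,1]$ and $\|z\|\le\rho/2$. Therefore
\[ \delta(y-w)\ge\lambda\rho/2\quad\mbox{and}\quad\|y-w\|\le\lambda(\|w\|+\rho/2), \]
so $w\in\SMin(F,D)$. This contradicts \eqref{e-super}.
\end{proof}

\begin{remark}
Comparisons of super efficiency with other kinds of proper efficiency under assumptions on a base, as in the first half of the proof, are well known (\cite{BZ}, \cite{GMZ}). Theorem \ref{t-super} adds the passage to $\NI(F,D)$ and the necessity of these assumptions. Case (ii) of Lemma \ref{l-thin} follows an idea from the study of cones with both bounded and unbounded bases; see \cite{CM}. Lemma \ref{l-nonatt} combines the usual proof that weakly compactly generated spaces have the Gelfand--Phillips property with a standard construction of convex functions from weak$^*$ null sequences; see \cite{BV}.
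\end{remark}

All three situations distinguished by Theorem \ref{t-super} occur in infinite dimensions.

\begin{example}
Let $e^n$ denote the $n$-th unit sequence.
\begin{itemize}
\item[\rm(a)] In $\R\times\ell^2$, the cone $\{(t,x)\mid|x_n|\le t/n\ \forall n\ge1\}$ has a copy of the Hilbert cube as a base. So \eqref{e-super} holds for all $F$.
\item[\rm(b)] In the same space, the cone $\{(t,x)\mid\|x\|\le t\}$ has a weakly compact base. It has no compact base, since the sequence $(1,e^n)$ has no convergent subsequence. So \eqref{e-super} holds for all convex $F$, but fails for some compact $F$.
\item[\rm(c)] The nonnegative cone of $\ell^p$, $1\le p\le\infty$, has no weakly compact base $B_f$. Indeed, all coordinates of a weak cluster point of the sequence $e^n/f(e^n)\in B_f$ would vanish. So \eqref{e-super} fails even for some compact convex $F$.
\end{itemize}
For each of these cones, the dichotomy of Theorem \ref{t-main} holds for all $F$.
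\end{example}

\end{document}
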